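# Coresets for Latent Tree Models of Any Topology and Branch Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent tree model generates a string of $m$ letters by running a Markov chain along a tree and revealing only the leaves. It is the standard model of phylogenetics, where each string is a *site* of an alignment. An $\varepsilon$-coreset is a weighted subset of the sites whose negative log-likelihood is within a factor $1\pm\varepsilon$ of that of the whole input, for every model.

We prove that every input has an $\varepsilon$-coreset of $O(m\varepsilon^{-2}\log^6(m/\varepsilon))$ sites, however many sites it contains. One coreset serves all topologies, all branch lengths in $[0,\infty]$, and all reversible substitution processes whose rates have a bounded ratio. The size is optimal up to logarithmic factors. With no condition on the transition matrices, $2^{m-2}$ sites may be needed.

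To our knowledge, no worst-case bound below the trivial exponential one was known. The standard sensitivity bound cannot give fewer than order $m^2$ sites here.

Our main technique approximates the losses of all sites by a function of a few leaves, where coarser accuracy needs proportionally fewer leaves.

# 1 Introduction

We first describe the problem and earlier work, and then our results and their proofs.

## 1.1 Background

**Latent tree models.** These are graphical models on a tree whose internal variables are hidden [21]. The likelihood of a site sums over all assignments to the hidden variables [11]. Learning means choosing a topology and edge parameters that minimize the negative log-likelihood. We treat the data as arbitrary, and do not assume that it comes from a tree.

**Why sample sites?** The learning problem is NP-hard [5, 18], so software searches through many candidate trees. Each evaluation passes over all distinct sites, and a genome-scale alignment may have millions of them. This raises the question that we answer:

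> How many weighted sites are needed to preserve the log-likelihood of every tree?

Uniform sampling fails. If two leaves differ at only one site, then that site dominates the loss of any tree that joins them by a sufficiently short path.

## 1.2 Related Work

**Site sampling in phylogenetics.** Ecker et al. [6] study the question empirically. They use the Lasso to select weighted sites that predict the log-likelihoods of a collection of trees. Sharma and Kumar [19] subsample sites for bootstrapping. Neither method has a guarantee over all trees. On the optimization side, Foroughmand-Araabi and Goliaei [12] give an approximation scheme for the branch lengths of a fixed tree in the binary symmetric model.

**Coresets for probabilistic models.** Coresets are known for Gaussian dependency networks [16], which have no hidden variables, and for Gaussian mixtures [9, 14]. The mixture results compare a log-sum over hidden states with a hard minimum. We also make such a comparison, but a tree has exponentially many hidden configurations, so the proof is different. Our hard minimum is the parsimony score, whose links to likelihood were studied by Tuffley and Steel [20].

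**Comparison to the closest bounds.** The sensitivity framework [10, 3] gives coresets whose size is roughly the total sensitivity times a VC-type dimension, divided by $\varepsilon^2$. Both quantities can be $\Omega(m)$ here. For example, take the $m-1$ sites in which exactly one leaf other than leaf 1 differs from the rest. Any subset of them can be made to dominate the loss. Thus that bound is at least quadratic in $m$.

Newman and Rabinovich [17] show that $O(m/\varepsilon^2)$ weighted sites preserve all pairwise Hamming distances. These are the parsimony scores of trees with two leaves. We obtain nearly the same size for all trees, and for likelihood.

## 1.3 Our Contribution

1. A sampling algorithm that returns an $\varepsilon$-coreset of size $O(m\varepsilon^{-2}\log^6(m/\varepsilon))$; see Theorem 7.2. It covers the Cavender–Farris–Neyman, Jukes–Cantor and general time-reversible models, including discrete rate categories. The sampling distribution does not depend on the model.
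2. The same coreset preserves every weighted parsimony score, and it can be maintained in a stream; see Section 7.
3. A lower bound of $\Omega(m\varepsilon^{-2}/\log^7(1/\varepsilon))$ sites; see Theorem 8.1.
4. An exponential lower bound when the transition matrices are unrestricted; see Theorem 8.2.

## 1.4 Novel Technique: Reduction to a Few Leaves

Scale the importance-weighted losses of a model so that their mean is 1. We show that they can be described to additive accuracy $\eta$ with about $m/\eta$ bits.

To this end, we select about $m/\eta$ leaves and overwrite each with a copy of another leaf. This makes every site cheap. The true loss is then close to a sum of losses of sites that are constant outside the selected leaves. On such sites, the model collapses to a small tree.

We use the random partitions of [4, 8], with centers restricted to terminals as in [7]. The passage from description length to sample size is chaining in the style of [1]. The new ingredients are the sampling score, the rule for selecting leaves (Lemma 4.1), and the splitting of the likelihood (Lemma 5.1).

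## 1.5 Road Map

Section 3 compares likelihood with parsimony. Section 4 selects the leaves, and Section 5 turns the selection into a short description. Section 6 bounds the covering numbers, and Section 7 derives the coreset. Section 8 proves the lower bounds.

# 2 Problem Statement

**Notation.** Let $m\ge2$, $[m]=\{1,\dots,m\}$ and $H=\sum_{i=1}^m1/i$. Let $\Sigma$ be an alphabet of size $q\ge2$. A *site* is a string $x\in\Sigma^m$. The input is a set $X$ of sites with weights $\nu:X\to(0,\infty)$, such as multiplicities.

Fix a number $\kappa\ge q$ and an integer $r\ge1$. Our upper bounds hide factors that are polynomial in $\kappa$ and $r$.

**Definition 2.1 (model).** A model $\theta$ consists of:

- a tree $T=(V,E)$ with leaf set $[m]$ and no vertex of degree two, directed away from leaf 1;
- a *scale* $s_e\in[0,1]$ for each edge;
- for each edge $e$ and category $j\in[r]$, a stochastic matrix $K_e^j$ with
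$$K_e^j(a,a)\ge1-s_e\quad\text{and}\quad K_e^j(a,b)\ge s_e/\kappa\qquad\text{for all }a,b\in\Sigma;\tag{1}$$
- distributions $\omega$ on $[r]$ and $\pi$ on $\Sigma$.

An *extension* of $x$ is a labeling $h:V\to\Sigma$ that agrees with $x$ on the leaves. Define
$$P_j(x)=\sum_{h\text{ extends }x}\ \prod_{e=(u,v)}K_e^j(h_u,h_v),\qquad \phi_\theta(x)=-\ln\sum_{j}\omega_jP_j(x).$$
Thus $\phi_\theta$ is the negative log-likelihood conditioned on leaf 1. The full negative log-likelihood is $L_\theta(x)=-\ln\pi(x_1)+\phi_\theta(x)$.

Condition (1) places no restriction on branch lengths.

**Observation 2.2.** Let $R$ be a rate matrix with off-diagonal entries in $[\alpha,\beta]$, where $\alpha>0$. For every $t\in[0,\infty]$, the matrix $e^{tR}$ satisfies (1) with $s=1-e^{-q\beta t}$ and $\kappa=q\beta/\alpha$.

*Proof.* The probability of no jump is at least $e^{-q\beta t}$. The probability $p(t)$ of being in any given state satisfies $p'\ge\alpha(1-p)-(q-1)\beta p\ge\alpha-q\beta p$. Hence $p(t)\ge s\alpha/(q\beta)$. ∎

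A stationary reversible process may be rooted at any vertex [11]. So Definition 2.1 includes the reversible models with $r$ rate categories, whenever the ratio between the largest and smallest rate is at most $\kappa/q$. It also allows a different process on every edge.

**Definition 2.3 ($\varepsilon$-coreset).** A weighted set $(X',\nu')$ with $X'\subseteq X$ is an $\varepsilon$-coreset if, for every model $\theta$ and both $f=\phi_\theta$ and $f=L_\theta$,
$$(1-\varepsilon)\sum_{x\in X}\nu(x)f(x)\le\sum_{x\in X'}\nu'(x)f(x)\le(1+\varepsilon)\sum_{x\in X}\nu(x)f(x).$$

**Two simplifications.** For the upper bound we may assume the following.

- *No site is constant.* There are at most $q$ constant sites, and we keep them with their exact weights. Let $n=\sum_x\nu(x)>0$ be the weight of the remaining sites.
- *Internal vertices have two children, and all scales are positive.* Higher degrees can be resolved by edges that carry the identity matrix. The identity is the limit, as $s\to0$, of
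$$(1-s)I+(s/q)\mathbf 1\mathbf 1^{T},\tag{2}$$
which satisfies (1) with scale $s$. The losses are continuous with values in $[0,\infty]$, so the coreset inequalities pass to the limit.

We drop the subscript $\theta$ when the model is fixed.

# 3 From Likelihood to Parsimony

Put $w_e=\ln(\kappa/s_e)$, $S=\sum_es_e$ and $\lambda=2\ln(2\kappa)$. Every matrix $K$ on the edge $e$ satisfies
$$K(a,b)\ge e^{-w_e}\qquad\text{and}\qquad K(a,a)\ge e^{-\lambda s_e}.\tag{3}$$
For the second bound, use $1-s\ge4^{-s}$ if $s\le1/2$, and $s/\kappa\ge1/(2\kappa)$ otherwise.

For a labeling $h$, let $\mathrm{cut}(h)$ be the sum of $w_e$ over the edges whose endpoints have different labels. The *weighted parsimony score* $\mathrm{pars}(x)$ is the minimum of $\mathrm{cut}(h)$ over the extensions of $x$.

**Lemma 3.1.** For every site $x$,

1. $\phi(x)\le\mathrm{pars}(x)+\lambda S$;
2. $S\le4\kappa\,\phi(x)$;
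3. $\mathrm{pars}(x)=O(\phi(x))$.

*Proof.* The value $\phi(x)$ lies between the smallest and largest of the values $-\ln P_j(x)$. It therefore suffices to treat one category, whose index we omit. Let $p(h)=\prod_{e=(u,v)}K_e(h_u,h_v)$.

**Claim 1.** Keep only the term of an optimal extension, and apply (3).

**Claim 2.** Consider a directed path whose first edge has scale $s_1$, and let $\zeta=s_1/(2\kappa)$. We claim that all entries of the product of its matrices are at least $\zeta$. This holds for the first matrix. If a distribution $y$ has $y_b\ge\zeta$ and the next matrix $K$ has scale $s$, then
$$(yK)_b\ge y_bK(b,b)+(1-y_b)\frac s\kappa\ge\zeta(1-s)+(1-\zeta)\frac s\kappa\ge\zeta.$$
The second inequality holds because $K(b,b)\ge s/\kappa$ makes its left side nondecreasing in $y_b$. The third holds because $\zeta\le1/(\kappa+1)$. This proves the claim, and hence all entries of the product are also at most $1-\zeta$.

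Partition the edges into directed paths that end at leaves. The first path starts at leaf 1. At each internal vertex, the incoming path continues along the child edge of smaller scale, and the other child edge starts a new path. The first edges of the paths have total scale at least $S/2$.

Now generate the labels path by path, from the root down. Given the past, a path with first scale $s_1$ ends in the required letter with probability at most $1-s_1/(2\kappa)$. Hence $P(x)\le e^{-S/(4\kappa)}$.

**Claim 3.** Call one child edge of each internal vertex *left* and the other *right*. Bound the factor of the edge at leaf 1 by one. The Cauchy–Schwarz inequality then gives
$$\sum_h\sqrt{p(h)}\le\Big(\sum_h\prod_{\text{left }e}K_e(h_u,h_v)\Big)^{1/2}\Big(\sum_h\prod_{\text{right }e}K_e(h_u,h_v)\Big)^{1/2}\le e^{qS/2},$$
where the sums range over extensions of $x$. For the last step, sum out the internal vertices from the top down. Each contributes a column sum of one matrix, which is at most $1+(q-1)s_e\le e^{qs_e}$.

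Let $h^*$ be the extension that maximizes $p$. Then $P(x)\le\sqrt{p(h^*)}\,e^{qS/2}$. Off-diagonal entries of $K_e$ are at most $s_e$, so
$$\sum_{e\text{ cut by }h^*}\ln(1/s_e)\le-\ln p(h^*)\le2\phi(x)+qS.$$
Since $\ln(1/s)+s\ge1$, we have $w_e\le(1+\ln\kappa)(\ln(1/s_e)+s_e)$. Therefore
$$\mathrm{pars}(x)\le(1+\ln\kappa)\big(2\phi(x)+(q+1)S\big),$$
and Claim 2 completes the proof. ∎

Write $F=\sum_x\nu(x)\phi(x)$ and $\Gamma=\sum_x\nu(x)\,\mathrm{pars}(x)$. A nonconstant site has $\mathrm{pars}(x)\ge\ln2$. Summing Lemma 3.1 over the input thus gives
$$\Gamma=O(F),\qquad S\le4\kappa F/n,\qquad F=\Omega(n).\tag{4}$$

# 4 From Parsimony to a Few Leaves

For leaves $u$ and $v$, define
$$d(u,v)=\sum_{x\in X}\nu(x)\mathbf 1[x_u\ne x_v],\qquad \mathrm{rank}(u,v)=\big|\{a\in[m]:d(u,a)\le d(u,v)\}\big|.$$
The *score* of $x\in X$ is the following sum over ordered pairs:
$$\sigma(x)=\sum_{(u,v):\,x_u\ne x_v}\frac1{d(u,v)\,\mathrm{rank}(u,v)}.$$
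It is large when $x$ separates leaves that are otherwise similar. The $i$th nearest leaf to $u$ has rank at least $i$, so
$$\sum_x\nu(x)\sigma(x)\le\sum_{u,v}\frac1{\mathrm{rank}(u,v)}\le mH.\tag{5}$$

For a map $\psi:V\to[m]$, let $x\circ\psi$ be the labeling $v\mapsto x_{\psi(v)}$. Let $U(\psi)=\{u\in[m]:\psi(u)\ne u\}$ be the set of overwritten leaves. The next lemma trades the number of these leaves against the cost of the labeling.

**Lemma 4.1.** For every model and every $\mu>0$, there is a random map $\psi:V\to[m]$ such that
$$\mathbb E|U(\psi)|\le6H\Gamma/\mu\qquad\text{and}\qquad\mathbb E\,\mathrm{cut}(x\circ\psi)\le6\mu\,\sigma(x)\quad\text{for every }x\in X.$$

*Proof.* Choose an optimal extension $h^x$ of each input site. Extend $d$ to $V$ by $d(u,v)=\sum_x\nu(x)\mathbf 1[h^x_u\ne h^x_v]$. This is a pseudometric bounded by $n$, and $\sum_{e=(u,v)}w_e\,d(u,v)=\Gamma$.

**Cells.** Choose $\rho>0$ so that every positive distance is at least $2\rho$, and an integer $\ell\ge1$ with $2^\ell\rho\ge n$. Draw $\xi$ uniformly from $[0,1)$ and set $\rho_i=2^{i+\xi}\rho$ for $0\le i\le\ell$. Independently, order the leaves uniformly at random.

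Let $c_i(v)$ be the first leaf within distance $\rho_i$ of $v$, or $\bot$ if there is none. A *cell of level $i$* is a maximal nonempty set of vertices with the same tuple $(c_i,\dots,c_\ell)$, where $c_i\ne\bot$. Its *center* is $c_i$. Cells of different levels are regarded as distinct. The cells form a hierarchy with a single cell at level $\ell$, and every leaf belongs to a cell at every level.

For a cell $A$ of level $i$, put $\rho_A=\rho_i$. Let $w(\partial A)$ be the total weight of the edges of $T$ with exactly one endpoint in $A$.

**Boundaries are small.** Following [4, 8], we show that
$$\mathbb E\sum_A\rho_A\,w(\partial A)\le6H\Gamma.\tag{6}$$
Fix an edge $e=(u,v)$, and let $i^*$ be the largest level with $c_{i^*}(u)\ne c_{i^*}(v)$. If there is none, the edge contributes nothing. Otherwise it contributes at most $2w_e\sum_{i\le i^*}\rho_i\le4w_e\rho_{i^*}$.

For a leaf $a$, let $\delta_a=\min\{d(a,u),d(a,v)\}$. Consider the first leaf $a$ with $\delta_a\le\rho_{i^*}$. It is within distance $\rho_{i^*}$ of only one endpoint, so $\rho_{i^*}\in[\delta_a,\delta_a+d(u,v))$. It also precedes all other leaves $a'$ with $\delta_{a'}\le\delta_a$.

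For a fixed $a$, this last event is independent of $\xi$, and its probabilities sum to at most $H$ over $a$. For any interval $Q$, integrating over $\xi$ gives $\mathbb E\sum_i\rho_i\mathbf 1[\rho_i\in Q]\le|Q|/\ln2$. The expected contribution of $e$ is thus at most $(4/\ln2)Hw_e\,d(u,v)$, which proves (6).

**The map.** A cell $A$ is *light* if it is the top cell or if
$$\rho_A\,w(\partial A)<\mu\,|A\cap[m]|.$$
Otherwise it is *heavy*. Let $A(v)$ be the lowest cell containing $v$ that is light and has only light ancestors. Let $\psi(v)$ be the center of $A(v)$.

We make one exception: if $u$ is a leaf and $A(u)$ has level 0, then $\psi(u)=u$. In this case the center is at distance zero from $u$, so the exception does not change $x\circ\psi$ for $x\in X$.

Every leaf in $U(\psi)$ lies in a heavy cell. Hence $|U(\psi)|\le\mu^{-1}\sum_A\rho_Aw(\partial A)$, and (6) gives the first claim.

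**The cost of a site.** Fix $x\in X$. Call a cell *active* if its center and the center of its parent have different letters in $x$.

Suppose that $x\circ\psi$ cuts an edge with endpoints $u$ and $v$. The path from $A(u)$ to $A(v)$ in the hierarchy then contains an active cell $A$ strictly below its highest cell. Say that $A$ is $A(u)$ or an ancestor of it. Then $A$ and all its ancestors are light. If $v$ belonged to $A$, then $A(v)$ would be $A$ or a descendant of $A$, contrary to the position of $A$ on the path. So the edge lies on the boundary of a light active cell.

It follows that
$$\begin{aligned}\mathrm{cut}(x\circ\psi)&\le\mu\sum_{A\text{ active}}\frac{|A\cap[m]|}{\rho_A}=\mu\sum_{u\in[m]}\sum_{i<\ell}\frac{\mathbf 1[x_{c_i(u)}\ne x_{c_{i+1}(u)}]}{\rho_i}\\&\le3\mu\sum_{u\in[m]}\sum_{i\le\ell}\frac{\mathbf 1[x_{c_i(u)}\ne x_u]}{\rho_i},\end{aligned}$$
where the last step compares both letters with $x_u$ and uses $\rho_{i+1}=2\rho_i$.

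Fix leaves $u,v$ with $x_u\ne x_v$. If $c_i(u)=v$ for some $i$, then $v$ is first among the $\mathrm{rank}(u,v)$ leaves within distance $d(u,v)$ of $u$. This has probability $1/\mathrm{rank}(u,v)$. All such levels have $\rho_i\ge d(u,v)$, so their values $1/\rho_i$ sum to at most $2/d(u,v)$. Taking expectations gives the second claim. ∎

# 5 From a Few Leaves to a Few Parameters

Fix $\psi$. For a site $x$ and a letter $a$, define the site $x^a$ by
$$x^a_u=\begin{cases}x_u&\text{if }x_{\psi(u)}=a,\\ a&\text{otherwise.}\end{cases}$$
Note that $x^a_u=a$ for every leaf $u\notin U(\psi)$. Our approximation to $\phi$ is
$$\phi_\psi(x)=-\ln\sum_j\omega_j\prod_{a\in\Sigma}P_j(x^a).$$

**Lemma 5.1 (splitting).** For every site $x$,
$$|\phi(x)-\phi_\psi(x)|\le(q+1)\,\mathrm{cut}(x\circ\psi)+q\lambda S.$$

*Proof.* Fix a category, and let $W=\mathrm{cut}(x\circ\psi)$. Let $T_b$ be the forest induced by the vertices that $x\circ\psi$ labels $b$. For a site $y$, let $Z_b(y)$ be the sum of $\prod_{e=(u,v)\in T_b}K_e(h_u,h_v)$ over the labelings $h$ of $T_b$ that agree with $y$ on the leaves of $T$ in $T_b$. An empty forest gives 1.

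By (3), the factor of each cut edge lies in $[e^{-w_e},1]$. Hence
$$e^{-W}\prod_bZ_b(y)\le P(y)\le\prod_bZ_b(y).\tag{7}$$

For $y=x^a$ we have $Z_a(x^a)=Z_a(x)$, and all leaves outside $T_a$ show the letter $a$. Therefore
$$e^{-\lambda S}\le\prod_{b\ne a}Z_b(x^a)\le e^W.\tag{8}$$
The lower bound is the term of the labeling that is constantly $a$, by (3). For the upper bound, each component contributes at most 1 for each label of its top vertex. That label is fixed in the component of leaf 1. Every other component lies directly below its own cut edge $e$, and contributes at most $q\le e^{w_e}$.

By (7) and (8), $P(x^a)/Z_a(x)\in[e^{-W-\lambda S},e^W]$. Multiplying over $a$ and applying (7) to $x$ gives
$$e^{-qW-q\lambda S}\le\frac{\prod_aP(x^a)}{P(x)}\le e^{(q+1)W}.$$
These bounds are the same in all categories, so they also hold for the ratio of the mixtures. ∎

Call a polynomial *simple* if it is a nonempty sum of distinct multilinear monomials, each with coefficient 1.

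**Lemma 5.2.** Let $k\ge0$. The pairs $(\theta,\psi)$ with $|U(\psi)|\le k$ can be divided into $m^{O(k+1)}$ types with the following property. For each type and each site $x$ there is a simple polynomial $\Phi_x$ in $O(\min\{k,m\}+1)$ variables such that every pair of this type satisfies
$$\phi_\psi(x)=-\ln\Phi_x(z)\quad\text{for all }x,$$
for some vector $z$ with entries in $[0,1]$. The same holds for the functions $\phi_\theta$, with $m^{O(m)}$ types and $O(m)$ variables.

*Proof.* Let $U=U(\psi)$. Take the subtree spanned by $U\cup\{1,2\}$ and suppress its vertices of degree two. The resulting tree $T'$ has at most $2|U|+1$ edges. The *type* is the triple $(U,\psi|_U,T')$, for which there are $m^{O(k+1)}$ choices. The type and $x$ determine every $x^a$.

Fix $j$ and $a$. In the site $x^a$, each discarded subtree shows $a$ at all its leaves. It therefore contributes, at its point of attachment, a diagonal matrix of probabilities that does not depend on $x$. Multiplying the matrices along each suppressed path gives a substochastic matrix $B_e^{j,a}$ for each edge of $T'$. Thus
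$$e^{-\phi_\psi(x)}=\sum_j\omega_j\prod_a\ \sum_{h\text{ extends }x^a\text{ on }T'}\ \prod_{e=(u,v)\in T'}B_e^{j,a}(h_u,h_v).$$
Regard the $\omega_j$ and the matrix entries as variables. Each monomial is multilinear and determines $j$ and the labelings, so the polynomial is simple.

For $\phi_\theta$, the type is $T$ and the polynomial is $\sum_j\omega_jP_j(x)$. ∎

The parameters can be arbitrarily close to zero. The next lemma shows that each still needs only $O(\log N)$ bits when we look at $N$ sites.

**Lemma 5.3 (rounding).** Let $N\ge3$ and $1\le k\le N$. Let $\Phi_1,\dots,\Phi_N$ be simple polynomials in $k$ variables, and let $\tau_1,\dots,\tau_N\ge\tau_0>0$. There is a set $\mathcal V\subset\mathbb R^N$ of size at most $N^{12k}$ with the following property. For all $z\in[0,1]^k$ and $F\ge1/(N\tau_0)$, the vector with entries
$$v_i=-\ln\Phi_i(z)/(F\tau_i)$$
has some $v'\in\mathcal V$ with $|v_i-v_i'|\le1/N$ whenever $v_i\le N$.

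*Proof.* Put $t=1/F\le N\tau_0$ and $\beta_l=-t\ln z_l\in[0,\infty]$. Then $\tau_iv_i$ equals
$$G_i(\beta,t)=-t\ln\sum_Je^{-\beta(J)/t},$$
where $J$ ranges over the monomials of $\Phi_i$ and $\beta(J)=\sum_{l\in J}\beta_l$.

For each $i$, take the multiples of $\tau_i/(4N^2)$ in $[0,N^3\tau_i]$. The union of these grids has at most $5N^6$ points. Round each $\beta_l$ down to a point $\beta'_l$ of the union. For every $i$ and $J$,
$$\beta(J)\ge\beta'(J)\ge\min\{\beta(J)-\tau_i/(4N),\ N^3\tau_i\}.$$

Suppose that $v_i\le N$, and let $y=\tau_i/(4Nt)\ge1/(4N^2)$. There are at most $2^N$ monomials, so
$$1\le\frac{e^{-G_i(\beta',t)/t}}{e^{-G_i(\beta,t)/t}}\le e^y+2^Ne^{-(N^3-N)\tau_i/t}\le e^y+2^Ne^{1-N^2}\le e^y+y\le e^{2y}.$$
Thus $G_i$ changes by at most $2ty=\tau_i/(2N)$.

The derivative $-\partial G_i/\partial t$ is the entropy of a distribution on the monomials, so it lies in $[0,N]$. Rounding $t$ up to a multiple of $\tau_0/(2N^2)$ therefore changes $G_i$ by at most another $\tau_i/(2N)$. The number of rounded pairs is at most $2N^3(5N^6)^k\le N^{12k}$. ∎

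# 6 Covering Number Bound

Let $n_a$ be the total weight of the sites with $x_1=a$. Define the sampling density
$$\tau(x)=\frac1c\left(\frac{\sigma(x)}{mH}+\frac1{n_{x_1}}\right),\tag{9}$$
where $c$ is chosen so that $\sum_x\nu(x)\tau(x)=1$. By (5), $c\le q+1$. Hence
$$\sigma(x)\le(q+1)mH\,\tau(x)\qquad\text{and}\qquad\tau(x)\ge\tau_0:=\frac1{(q+1)n}.\tag{10}$$

For a model $\theta$ with total loss $F$, put $g_\theta(x)=\phi_\theta(x)/(F\tau(x))$. This function has mean 1 when $x$ is drawn with probability $\nu(x)\tau(x)$.

**Lemma 6.1 (sensitivity).** There is $M=O(mH^2)$, with $M\ge q+1$, such that $g_\theta(x)\le M$ for all $\theta$ and $x\in X$.

*Proof.* Apply Lemma 4.1 with $\mu=12H\Gamma$. With probability at least $1/2$ the set $U(\psi)$ is empty, and then $x\circ\psi$ extends $x$. Hence $\mathrm{pars}(x)\le12\mu\sigma(x)$. By Lemma 3.1 and (4), $\phi(x)=O(F)\,(H\sigma(x)+1/n)$. Now use (10). ∎

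An *$\eta$-cover* of a family of functions on $x_1,\dots,x_N$ is a set of vectors such that each $(g(x_i))_{i=1}^N$ is within $\ell_\infty$ distance $\eta$ of one of them.

**Lemma 6.2.** Let $N\ge C_0mH^2$ for a sufficiently large $C_0=O(1)$. For all $x_1,\dots,x_N\in X$ and $\eta\in[1/N,M]$, the functions $g_\theta$ have an $\eta$-cover whose size has logarithm
$$O\!\left(\frac{mH^2\ln^2N}{\eta}\right).$$

*Proof.* We use Lemma 5.3 with $\tau_i=\tau(x_i)$. For large $C_0$, we have $N\ge2M$ and the polynomials of Lemma 5.2 have at most $N$ variables. Also, $F\ge1/(N\tau_0)$ by (4).

Let $\eta_0=16q(q+1)\lambda\kappa$. By (4) and (10),
$$q\lambda S\le\eta_0F\tau(x)/4.\tag{11}$$

**Case (i): $\eta\le\eta_0$.** Apply Lemmas 5.2 and 5.3 to the functions $\phi_\theta$ themselves. This gives a $(1/N)$-cover whose size has logarithm $O(m\ln N)$. That suffices because $\eta_0=O(1)$.

**Case (ii): $\eta>\eta_0$.** Fix $\theta$, and draw $\psi$ from Lemma 4.1 with
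$$\mu=\frac{\eta F}{240(q+1)^2mH}.$$
By (4), there is $k=O(mH^2/\eta)$, independent of $\theta$, such that $\mathbb E|U(\psi)|\le k/10$. By (10),
$$(q+1)\,\mathbb E\,\mathrm{cut}(x_i\circ\psi)\le\eta F\tau_i/40.$$
Markov's inequality, Lemma 5.1 and (11) now show that for each $i$, with probability at least $0.8$,
$$|U(\psi)|\le k\qquad\text{and}\qquad\left|\frac{\phi_\psi(x_i)}{F\tau_i}-g_\theta(x_i)\right|\le\frac\eta2.\tag{12}$$

Let $\mathcal V$ be the union of the sets of Lemma 5.3 over all types with $|U|\le k$. It does not depend on $\theta$, and $\ln|\mathcal V|=O((k+1)\ln N)$. If $|U(\psi)|\le k$, let $v^\psi\in\mathcal V$ be the rounding of $(\phi_\psi(x_i)/(F\tau_i))_i$. Otherwise let $v^\psi$ be any member of $\mathcal V$.

When (12) holds, the $i$th entry before rounding is at most $2M\le N$. Hence $|v_i^\psi-g_\theta(x_i)|\le\eta/2+1/N\le\eta$.

Draw an odd number $J=O(\ln N)$ of independent copies of $\psi$. By Hoeffding's inequality and a union bound, there is an outcome in which, for every $i$, most copies satisfy (12). The coordinatewise median of their vectors is within distance $\eta$ of $(g_\theta(x_i))_i$.

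The medians of $J$ members of $\mathcal V$ therefore form an $\eta$-cover, of size at most $|\mathcal V|^J$. Finally, $k+1=O(mH^2/\eta)$ because $\eta\le M$. ∎

# 7 Putting It All Together

The following lemma turns such covers into a sampling bound. Its hidden constants are absolute.

**Lemma 7.1.** Let $N\ge3$, $1\le M\le N$ and $D\ge M$. Let $\mathcal G$ be a family of functions $X\to[0,M]$, each of mean 1 under a given distribution. Suppose that on every $N$ points, and for every $\eta\in[1/N,M]$, it has an $\eta$-cover of size at most $e^{D/\eta}$. For independent samples $x_1,\dots,x_N$, let
$$Z=\sup_{g\in\mathcal G}\Big|\frac1N\sum_ig(x_i)-1\Big|.$$
If $A:=\sqrt{D/N}\,\ln N\le1$, then $\mathbb EZ=O(A)$.

*Proof.* By symmetrization, $\mathbb EZ\le\frac2N\mathbb E\sup_g|\sum_i\gamma_ig(x_i)|$, where the $\gamma_i$ are independent random signs. Fix the sample and regard each $g$ as a vector.

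Let $\eta_j=M2^{-j}$, and let $J=O(\ln N)$ be the last index with $\eta_J\ge1/N$. Set $g^0=0$. For $j\ge1$, take a point of the $\eta_j$-cover for $g$, subtract $\eta_j$ from each entry, and replace negative entries by zero. The resulting vector $g^j$ satisfies
$$0\le g^j\le g\le g^j+2\eta_j,$$
and so does $g^0$.

The increment $\Delta^j=g^j-g^{j-1}$ has $|\Delta_i^j|\le\min\{g_i,4\eta_j\}$. Hence $\|\Delta^j\|_2^2\le4\eta_jN(1+Z)$. As $g$ varies, the increment takes at most $e^{2D/\eta_j}$ values.

For $Q$ vectors of norm at most $R$, the expected maximum of $|\langle\gamma,\cdot\rangle|$ is at most $R\sqrt{2\ln(2Q)}$. Each level therefore contributes at most $\sqrt{24DN(1+Z)}$. The remainder satisfies $\|g-g^J\|_1\le4$. By Jensen's inequality,
$$\mathbb EZ\le\frac2N\Big(J\sqrt{24DN(1+\mathbb EZ)}+4\Big)=O(A)\sqrt{1+\mathbb EZ}.$$
Since $A\le1$, the claim follows. ∎

---

**Algorithm 1: Tree-Coreset$(X,\nu,N)$**

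**Input:** A weighted set of sites and a sample size $N$.

**Output:** A weighted subset that satisfies Theorem 7.2.

1. Move the constant sites to the output, with their weights. Stop if no site remains.
2. On the remaining sites, compute $d$, $\mathrm{rank}$, $\sigma$, and the density $\tau$ of (9).
3. Repeat $N$ times: draw a site $x$ with probability $\nu(x)\tau(x)$, and add $1/(N\tau(x))$ to its output weight.

---

**Theorem 7.2 (coreset for all trees).** There is a number $C$, polynomial in $\kappa$ and $r$, for which the following holds. Let $(X,\nu)$ be any weighted set of sites, let $\varepsilon,\delta\in(0,1/2)$, and let
$$N\ge\frac{Cm}{\varepsilon^2}\left(\ln^6\frac m\varepsilon+\ln^2m\,\ln\frac1\delta\right).$$
Then Algorithm 1 has these properties.

1. *(Correctness)* With probability at least $1-\delta$, its output is an $\varepsilon$-coreset.
2. *(Size)* Its output has at most $N+q$ sites.
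3. *(Time)* It uses $O(m^2|X|+m^2\log m+N\log(2|X|))$ arithmetic operations.

*Proof.* The size and time bounds are immediate.

Let $\mathcal G$ consist of all the $g_\theta$, together with the functions $\mathbf 1[x_1=a]/(n_a\tau(x))$ for the letters with $n_a>0$. The added functions have mean 1 and are at most $q+1$. By Lemmas 6.1 and 6.2, we may apply Lemma 7.1 with $D=O(mH^2\ln^2N)$. Then $A^2=O(mH^2\ln^4N/N)$, so $\mathbb EZ\le\varepsilon/4$ for large $C$.

The functions in $\mathcal G$ lie in $[0,M]$ and have variance at most $M$. For such a family, Talagrand's inequality in the form of [2] states that, with probability at least $1-\delta$,
$$Z\le2\,\mathbb EZ+O\!\left(\sqrt{\frac{M\ln(1/\delta)}N}+\frac{M\ln(1/\delta)}N\right).$$
The right side is at most $\varepsilon$ by the choice of $N$.

The weighted loss of the sample is $F\cdot\frac1N\sum_ig_\theta(x_i)$. So $Z\le\varepsilon$ gives the coreset inequality for every $\phi_\theta$. It also shows that each $n_a$ is preserved within a factor $1\pm\varepsilon$. Hence the nonnegative term $\sum_an_a\ln(1/\pi(a))$ is preserved, which gives the inequality for $L_\theta$. ∎

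**Corollary 7.3 (parsimony).** A weighted subset that satisfies Definition 2.3, for either of the two losses, preserves the total parsimony score within a factor $1\pm\varepsilon$, for every tree and all edge weights $w'_e\ge0$.

*Proof.* Use the matrices (2) with $s_e=e^{-\Lambda w'_e}$ and uniform $\pi$. Their diagonal entries lie in $[1/q,1]$, and their other entries equal $e^{-\Lambda w_e'}/q$. As $\Lambda\to\infty$, both $\phi(x)/\Lambda$ and $L(x)/\Lambda$ converge to the parsimony score of $x$ under $w'$. ∎

**Learning.** Minimizing the loss of the coreset over any subfamily of models gives a $\frac{1+\varepsilon}{1-\varepsilon}$-approximation on the full input. The subfamily may, for example, fix the topology or impose a molecular clock.

**Invariable sites.** A further category of rate zero may be added. If it has probability $\omega_0$, it adds $-\ln(1-\omega_0)$ to the loss of every nonconstant site. Algorithm 1 preserves the total weight of those sites within $1\pm\varepsilon$ and keeps the constant sites exactly. So the guarantee still holds.

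**Streaming.** Theorem 7.2 accepts weighted input, and a union of coresets is a coreset of the union. Merge-and-reduce [13] therefore processes a stream of $n$ sites while storing $m\varepsilon^{-2}\log^{O(1)}(mn/(\varepsilon\delta))$ of them.

# 8 Lower Bounds

The first bound applies the Fourier argument of Li, Wang and Woodruff [15] to disjoint blocks of leaves.

**Theorem 8.1.** Let $0<\varepsilon\le1/32$ and $m\ge4\log_2(1/\varepsilon)$. There is an input over two letters for which every $\varepsilon$-coreset has $\Omega(m\varepsilon^{-2}/\log^7(1/\varepsilon))$ sites. This holds even if only one of the two losses, and only the symmetric matrices (2), are considered.

*Proof.* Let $b\ge2$ be the largest even integer with $\varepsilon^2b^62^b\le1/4$. Then $b\le2\log_2(1/\varepsilon)$ and $2^b=\Omega(\varepsilon^{-2}/\log^6(1/\varepsilon))$.

**The input.** Form $\lfloor m/(2b)\rfloor$ disjoint blocks of leaves, each indexed by $[b]\times\{\pm1\}$. For each block and each $x\in\{\pm1\}^b$, create a site of weight 1. In this site, leaf $(i,s)$ of the block shows $sx_i$, and all leaves outside the block show $+1$.

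Fix a block and $y\in\{\pm1\}^b$. Take a star whose edges to the leaves $(i,y_i)$ have weight 1 and whose other edges have weight 0. The sites of other blocks have parsimony score zero. The site $x$ of this block has score $f(x_1y_1,\dots,x_by_b)$, where
$$f(z)=\tfrac12\Big(b-\Big|\sum_iz_i\Big|\Big).$$

**Fourier coefficients.** We claim that $|\hat f(B)|\ge2^{-b/2}/(2b^2)$ for every $B\subseteq[b]$ of even size. For $B=\emptyset$ this follows from $\mathbb Ef\ge(b-\sqrt b)/2$.

Otherwise, write $b=2k+2$ and $|B|=2j+2$. Average over two coordinates in $B$, and let $s$ be the sum of the other $2k$ coordinates. Since $s$ is even,
$$\tfrac14\big(|s+2|+|s-2|-2|s|\big)=\mathbf 1[s=0].$$
Given $s=0$, all characters of degree $2j$ have the same mean, by symmetry. Their sum is the coefficient of $t^{2j}$ in $(1-t^2)^k$. Hence
$$|\hat f(B)|=\frac12\Pr[s=0]\,\binom kj\Big/\binom{2k}{2j}.$$
Here $\Pr[s=0]\ge1/b$. Vandermonde's identity and log-concavity give $\binom{2k}{2j}\le(k+1)\binom kj^2\le b\,2^k\binom kj$. This proves the claim.

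**Counting sites.** Let $\Delta(x)$ be the coreset weight of $x$ minus 1, where an omitted site has weight zero. By Corollary 7.3, for every $y$,
$$|\mathbb E_x\,\Delta(x)f(x_1y_1,\dots,x_by_b)|\le\varepsilon b/2.$$
Parseval's identity and the claim give
$$\mathbb E_x\Big(\frac{\Delta(x)+\Delta(-x)}2\Big)^2=\sum_{|B|\text{ even}}\hat\Delta(B)^2\le\varepsilon^2b^62^b\le\frac14.$$
If both $x$ and $-x$ are omitted, the squared term equals 1. The coreset therefore meets at least three quarters of the $2^{b-1}$ pairs $\{x,-x\}$. Summing over the blocks proves the theorem. ∎

The second bound shows that condition (1) cannot simply be dropped.

**Theorem 8.2.** Let $q\ge3$, $m\ge3$ and $\varepsilon<1$. If arbitrary stochastic matrices are allowed, then some input of $2^{m-2}$ sites has no $\varepsilon$-coreset that omits a site, even for a fixed topology.

*Proof.* Take all $x\in\{0,1\}^m$ with $x_1=x_m=0$. The tree is the path $1,v_2,\dots,v_{m-1},m$, with leaf $i$ attached to $v_i$.

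Fix an input site $x^*$, and call three of the hidden states *before*, *now* and *after*. The chain starts as if leaf 1 were in state *before*. From *before* it moves to *before* or *now* with equal probability, except that it must move to *now* when entering $v_{m-1}$. From every other state it moves to *after*.

In state *now*, the vertex $v_i$ emits $1-x_i^*$. In other states it emits a uniform bit. Leaf $m$ always shows 0.

An input site then has positive probability exactly when it differs from $x^*$. Thus $x^*$ is the only input site of infinite loss, and every coreset contains it. ∎

# 9 Conclusion and Open Problems

For models that satisfy (1), the number of weighted sites needed to preserve the likelihood of all trees on $m$ leaves is $m/\varepsilon^2$, up to logarithmic factors. The sites can be sampled using only pairwise Hamming distances and letter counts.

**Limitations.** The error is relative to the total log-likelihood, so separating nearly optimal trees requires a correspondingly small $\varepsilon$. The constants and logarithmic powers are not optimized, and we report no experiments. Condition (1) excludes rate matrices with forbidden substitutions, such as those of many codon models.

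**Open problems.** Do $O(m/\varepsilon^2)$ sites suffice? What is the right dependence on $\kappa$? Finally, the proof of Lemma 4.1 works on any weighted graph, whereas Lemmas 3.1, 5.1 and 5.2 use the tree. It is open which other graphical models with hidden variables have coresets of nearly linear size.
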